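# Supervisory Output Prediction under Measurement Noise: An Inverse-Cube Law for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor that chooses among prediction models at runtime should end up using the most accurate one. The supervisor of Chasparis and Natschläger for bilinear systems rewards a model with the inverse of its mean squared error on a subset of the input domain. It is known to concentrate on the best partition and models when rewards are bounded. Under Gaussian measurement noise, however, this reward has infinite mean as soon as a subset can be visited exactly once in an evaluation interval. We determine what the supervisor selects in that case. With a normalized update, vanishing step size and rare perturbations, models with Gaussian errors of standard deviation $\sigma_i$ are used with frequencies proportional to $\sigma_i^{-3}$. We obtain the joint frequencies of partitions and models in closed form, and the exact limit law of the model strategies at every perturbation level. Finally, for long evaluation intervals of $N$ samples, we find a sharp critical step size of order $N^{-2}$, below which an inferior model is no longer eliminated.

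## 1 Introduction

Learning automata are attractive supervisors, since they store a few probability vectors and evaluate only the action in use. Chasparis and Natschläger [1] use them to predict the output of a bilinear system. One automaton selects a partition of the input domain, and further automata select a prediction model in each subset. A model is rewarded with the inverse of its mean squared error. As the step size $\epsilon$ and then the perturbation probability $\lambda$ tend to zero, the scheme spends almost all of its time at the selection with the highest mean reward.

That proof assumes bounded rewards. Yet an inverse squared error is very large whenever a prediction happens to match a noisy measurement. This raises two questions: a) *What does the supervisor select when it is fed its own reward, computed from noisy data?* and b) *Does a smaller step size still improve the selection?*

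The goal of this paper is to answer both exactly. As $\epsilon\to0$, the strategies follow a jump process rather than an ordinary differential equation (ODE). The jumps come from intervals in which a subset is visited exactly once. *We show that the limiting frequencies of all partitions and models have a closed form, and that the step size must exceed an explicit threshold for an inferior model to be eliminated.*

The classical theory of reward–inaction automata [2] assumes bounded rewards, as does the later stochastic-stability analysis of Chasparis [3]. The closest work on our limit is in population genetics, where a single unperturbed automaton corresponds to a $\Lambda$-asymmetric frequency process [4]. González Casanova, Kurt and Pérez [5] give a semi-explicit, recursive formula for its fixation probability with two types. Explicit laws are known for neutral Beta models [6], and for the star-shaped model, in which each jump replaces the whole population [7]. In contrast, we treat any number of unequal types, with infinitely many jumps, in a hierarchy whose two levels jump simultaneously. To our knowledge, even the closed-form fixation probability obtained along the way (Proposition 3) is new.

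Three ideas come from earlier work. The form of Proposition 3 was suggested by the link between Beta coalescents and stable branching processes [8], together with Rubin's race of explosion times for urns (see [9]). The reduction to a finite chain on pure strategies appears in [3,10], although our hierarchy needs a new estimate. Integral transforms related to branching processes are used to identify stationary laws in [6].

Section 2 describes the framework and Section 3 the supervisor. Section 4 states and evaluates the results, Section 5 proves them, and Section 6 concludes.

*Notation:*

- $\mathbf e_i$ is the $i$th unit vector, $\mathbf 1$ is the vector of ones, and $\mathbb I$ is the indicator function;
- $\mu(f)\doteq\int f\,d\mu$;
- $\kappa$ and $C$ are positive constants, independent of $\epsilon$ and $\lambda$, that may change from line to line.

## 2 Framework & Objective

### 2.1 Framework

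Consider a stable bilinear system with a noisy scalar output, sampled at times $\tau_j$:
$$\dot{\mathbf x}=\mathbf A\mathbf x+\sum_{l}u_l(\mathbf B_l\mathbf x+\mathbf D_l\mathbf d)+\mathbf D\mathbf d,\qquad y_j=y_j^0+\omega_j,\qquad y^0_j\doteq\mathbf C\mathbf x(\tau_j).$$
There are $K$ models. From the data up to $\tau_j$, model $i$ forms a prediction $\hat y_{j+1}(i)$, with error $\tilde y_j(i)\doteq y_{j+1}-\hat y_{j+1}(i)$.

A finite set $\mathcal P$ of finite partitions of the input domain is given. Evaluation interval $k$ consists of the samples $j=kN,\dots,(k+1)N-1$. For a subset $\alpha$ of a partition $p$, let $J_{p\alpha,k}$ be the set of these samples with $\mathbf u(\tau_j)\in\alpha$, and let $\eta_{p\alpha,k}\doteq|J_{p\alpha,k}|$. The reward of [1] is
$$r_{p\alpha,k}(i)\doteq\Big(\frac1{\eta_{p\alpha,k}}\sum_{j\in J_{p\alpha,k}}\tilde y_j(i)^2\Big)^{-1}.\tag{1}$$
We set it to zero if the subset is not visited.

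### 2.2 Questions

**Question 1.** *With reward (1), how often is each partition and each model used when $\epsilon\to0$?*

**Question 2.** *For which step sizes do rare perturbations eliminate an inferior model?*

### 2.3 Motivation: subsets visited once

Call a subset *grazed* if $\mathbb P[\eta_{p\alpha,0}=1]>0$. Grazing is an ordinary event, however large $N$ is. For example, it occurs when a slowly varying input enters $\alpha$ at the last sample of an interval.

In such an interval the reward is $1/\tilde y^2$, which exceeds $x$ with probability of order $x^{-1/2}$. Rewards of size $1/\epsilon$ therefore arrive about every $\epsilon^{-1/2}$ intervals. Typical rewards need about $\epsilon^{-1}$ intervals to move a strategy as far, so the rare rewards dominate as $\epsilon\to0$.

### 2.4 Objective

We answer Questions 1–2 in the order of limits used in [1]: first $\epsilon\to0$ with a growing horizon, and then $\lambda\to0$.

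## 3 Switching Supervisory Online Prediction

### 3.1 Joint model & partition selection

The supervisor holds a probability vector $w$ over $\mathcal P$, and a probability vector $v_{p\alpha}$ over the models for each subset. Their initial values are arbitrary. For $\lambda\in(0,1]$, let
$$W_p\doteq(1-\lambda)w_p+\lambda/|\mathcal P|,\qquad V_{p\alpha i}\doteq(1-\lambda)v_{p\alpha i}+\lambda/K.$$
Each interval $k=0,1,\dots$ has three steps.

1. (***selection***) Draw a partition $p$ with probability $W_p$. Independently for each of its subsets, draw a model $S_\alpha=i$ with probability $V_{p\alpha i}$.
2. (***evaluation***) Compute $r_\alpha=r_{p\alpha,k}(S_\alpha)$ and $R=\sum_\alpha r_\alpha$.
3. (***update***) Revise $w$ and the model strategies of the selected partition:
$$w\leftarrow w+g(\epsilon R)(\mathbf e_p-w),\qquad v_{p\alpha}\leftarrow v_{p\alpha}+g(\epsilon r_\alpha)(\mathbf e_{S_\alpha}-v_{p\alpha}).$$

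### 3.2 Discussion

Algorithm 3 of [1] has $g(s)=s$. This produces negative probabilities when $\epsilon r>1$, so with unbounded rewards the update must saturate. We allow any nondecreasing Lipschitz function $g:[0,\infty)\to[0,1]$ with $g(s)/s\to1$ as $s\to0$. For bounded rewards, all these choices have the same limiting ODE as $g(s)=s$.

One example is clipping, $g(s)=\min(s,1)$. Another is the *normalized update*
$$g(s)=\frac{s}{1+s},\tag{2}$$
which adds $\epsilon r$ to the selected entry and renormalizes. It is the constant-step form of Arthur's rule [11].

## 4 Convergence Analysis

### 4.1 Assumptions

Throughout, the supervisor's random numbers are independent of the data. We observe the first $T$ intervals, in one of two regimes.

**Assumption 1 (Ergodic operation).** *$N$ is fixed, $\epsilon\to0$ and $T\sqrt\epsilon\to\infty$. Moreover:*

- *The sequence $(\mathbf u(\tau_j),\mathbf d(\tau_j),y^0_j)_{j\in\mathbb Z}$ is stationary and ergodic under the shift by $N$ samples.*
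- *The noise $(\omega_j)$ is i.i.d. with a Gaussian density $\varphi$, and independent of that sequence.*
- *Each $\hat y_{j+1}(i)$ is a function of the data up to $\tau_j$. Its difference from the output $\hat y^\infty_{j+1}(i)$ of some causal time-invariant predictor tends to zero in probability as $j\to\infty$.*

The last condition says that training converges. The models may be nonlinear or misspecified, and their errors may be correlated in time. Define
$$c_{p\alpha i}\doteq2\sum_{j=0}^{N-1}\mathbb E\Big[\mathbb I_{J_{p\alpha,0}=\{j\}}\;\varphi\big(\hat y^\infty_{j+1}(i)-y^0_{j+1}\big)\Big].$$
This number is positive exactly when $\alpha$ is grazed. If, given a single visit, the limiting error of model $i$ at that visit is $\mathcal N(0,\sigma^2_{p\alpha i})$, then
$$c_{p\alpha i}=\sqrt{2/\pi}\;\mathbb P[\eta_{p\alpha,0}=1]\,/\,\sigma_{p\alpha i}.\tag{3}$$

The second regime concerns one subset $\alpha$ of a fixed partition, with $\eta$ visits per interval.

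**Assumption 2 (Long intervals).** *$N\to\infty$, $\epsilon N^2\to\bar\epsilon\in(0,\infty)$ and $T\epsilon\to\infty$. Moreover:*

- *For each $N$, the visits and errors of different intervals are i.i.d.*
- *Given $\eta$, the errors of model $i$ in $\alpha$ are independent $\mathcal N(0,\sigma_i^2)$, where $0<\sigma_1\le\dots\le\sigma_K$.*
- *$N\,\mathbb P[\eta=1]\to\rho_1>0$, $\ \mathbb P[\eta=2]=O(1/N)$, and $\mathbb P[\eta\ge n]\to\rho>0$ for every fixed $n\ge1$.*

For example, if $\eta$ is uniform on $\{1,\dots,N\}$, then $\rho_1=\rho=1$.

### 4.2 Convergence

Let $\mathcal P_+$ be the set of partitions that have a grazed subset. For $p\in\mathcal P_+$, let $S_p=(S_{p\alpha})$ assign a model to each grazed subset. With $\alpha$ ranging over these subsets, define
$$\pi_p(S_p)\doteq\prod_\alpha\frac{c^3_{p\alpha S_{p\alpha}}}{\sum_ic^3_{p\alpha i}},\qquad \Gamma_p(S_p)\doteq\sum_\alpha c_{p\alpha S_{p\alpha}},\qquad Z_p\doteq\Big(\sum_{S_p}\frac{\pi_p(S_p)}{\Gamma_p(S_p)^{3}}\Big)^{-1}.$$
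Let $F_T(p,S_p)$ be the fraction of the first $T$ intervals in which $p$ and $S_p$ are selected.

**Theorem 1 (Inverse-cube law).** *Let Assumption 1 hold, let $g$ be given by (2), and let $\mathcal P_+\neq\emptyset$. There is a function $\delta(\lambda)$, tending to zero as $\lambda\to0$, such that for each $\lambda$, with probability tending to one,*
$$\Big|F_T(p,S_p)-\frac{Z_p}{\sum_{q\in\mathcal P_+}Z_q}\,\pi_p(S_p)\Big|\le\delta(\lambda)\qquad\text{for all }p\in\mathcal P_+\text{ and all }S_p.$$

By (3), the models in a grazed subset are used with frequencies proportional to $\sigma_{p\alpha i}^{-3}$ when their errors are Gaussian. Partitions outside $\mathcal P_+$ are abandoned, however accurate they are.

The next theorem treats a fixed perturbation level. Fix a grazed subset $\alpha$ of $p$, write $c_i=c_{p\alpha i}$, and consider the auxiliary system
$$\dot\theta_j=(1-\lambda)c_j\sqrt{\theta_j}+\frac\lambda K\sum_ic_i\sqrt{\theta_i},\qquad\theta(0)=\theta\in(0,\infty)^K.\tag{4}$$

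**Theorem 2 (Exact law for every $\lambda$).** *There is $\theta^*\in(0,\infty)^K$ such that, for every initial condition $\theta$, the limit*
$$\zeta(\theta)\doteq\lim_{t\to\infty}\Big(\sqrt{\theta_j(t)/\theta^*_j}-t\Big)$$
*exists, is positive and does not depend on $j$. Under Assumption 1 and update (2), consider the empirical distribution of $v_{p\alpha}$ over the intervals in which $p$ is selected. It converges weakly, in probability, to the unique law $\mu$ satisfying*
$$\int\sqrt{\theta\cdot v}\;\mu(dv)=\frac{\zeta(\theta)}{\zeta(\mathbf 1)}\qquad\text{for all }\theta\in(0,\infty)^K.$$

For the last theorem, let $|\mathcal P|=1$ and fix a subset $\alpha$. A model *survives* if there is $\kappa>0$ such that, for every $\lambda$, its frequency of use in $\alpha$ exceeds $\kappa$ with probability tending to one. It is *eliminated* if this frequency is at most $\delta(\lambda)$ with probability tending to one, where $\delta(\lambda)\to0$ as $\lambda\to0$. Put
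$$B\doteq\tfrac12\int_0^\infty g(s)s^{-3/2}\,ds.$$
This equals $\pi/2$ for the normalized update and $2$ for clipping.

**Theorem 3 (Critical step size).** *Let $g$ be any function allowed in Section 3.2.*

*(a) Under Assumption 1, if $\alpha$ is grazed, every model survives.*

*(b) Under Assumption 2, model $j$ survives if $\bar\epsilon<\bar\epsilon_j$ and is eliminated if $\bar\epsilon\ge\bar\epsilon_j$, where*
$$\bar\epsilon_j\doteq\frac2\pi\Big(\frac{B\rho_1}{\rho}\cdot\frac{\sigma_1^2\,\sigma_j}{\sigma_j^2-\sigma_1^2}\Big)^2\qquad(\bar\epsilon_j\doteq\infty\text{ if }\sigma_j=\sigma_1).$$

The three proofs rest on a series of propositions and are given in Section 5.

### 4.3 Evaluation

We evaluate the formulas for Gaussian errors. With two models and $\sigma_2=1.1\sigma_1$, Theorem 1 gives the better model only 57% of the time. With $\sigma_2=2\sigma_1$ its share is $8/9$. Against ten such inferior models its share falls to $4/9$.

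For two equally good models and $\lambda=1$, integrating (4) gives
$$\frac{\zeta(\theta)}{\zeta(\mathbf 1)}=\frac23\cdot\frac{\theta_1^{3/2}-\theta_2^{3/2}}{\theta_1-\theta_2}.$$
This is the transform of the uniform distribution. Bounded rewards would instead concentrate the strategy at $(1/2,1/2)$.

For Theorem 3, take $\rho_1=\rho=1$ and update (2). Then $\bar\epsilon_2\approx43\sigma_1^2$ if $\sigma_2=1.1\sigma_1$, and $\bar\epsilon_2\approx3970\sigma_1^2$ if $\sigma_2=1.01\sigma_1$. At $N=400$, these asymptotic thresholds correspond to typical updates $\epsilon/\sigma_1^2$ of about $0.0003$ and $0.025$. A simulation with a moderate step size, such as the one in [1], can therefore behave well even though the small-step limit does not.

### 4.4 Discussion

These results do not contradict the convergence theorem of [1], whose hypotheses exclude rewards with infinite mean. They show that those hypotheses fail for reward (1) on grazed subsets, and they identify what happens instead.

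The threshold in Theorem 3 differs from the known threshold for certain fixation in $\Lambda$-Wright–Fisher models without mutation [12,13]. That criterion compares the selective advantage with the integral of $-\log(1-g)$ against the jump measure. Ours uses the integral of $g$, which is half as large for (2) and remains finite for clipping.

## 5 Technical Derivation

We work with the measure
$$\nu(ds)\doteq\gamma s^{-1-\gamma}ds\quad\text{on }(0,\infty),\qquad 0<\gamma<1,$$
and put $B=\int g\,d\nu$. The supervisor corresponds to $\gamma=1/2$, but the analysis of the limit holds for every $\gamma$.

### 5.1 Jump approximation

Let $\xi$ collect $w$ and the vectors $v_{p\alpha}$ of the grazed subsets. The *move* $(p,\alpha,i,s)$ replaces $w$ by $w+g(s)(\mathbf e_p-w)$ and $v_{p\alpha}$ by $v_{p\alpha}+g(s)(\mathbf e_i-v_{p\alpha})$. Write $\Delta f$ for the resulting increment of a smooth function $f$, and define
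$$\mathcal L^\lambda f(\xi)\doteq\sum_{p,\alpha,i}W_pV_{p\alpha i}\,c_{p\alpha i}\int\Delta f\,\nu(ds).$$
For a single strategy vector $v$, with $V_i=(1-\lambda)v_i+\lambda/K$, $b_i\ge0$ and $c_i>0$, define
$$\mathcal A^\lambda f(v)\doteq\sum_iV_i\Big\{b_i(\mathbf e_i-v)\cdot\nabla f(v)+c_i\int\big[f(v+g(s)(\mathbf e_i-v))-f(v)\big]\nu(ds)\Big\}.$$
Both operators map smooth functions to continuous ones. A probability measure $\mu$ is *invariant* for $\mathcal L^\lambda$ if $\mu(\mathcal L^\lambda f)=0$ for all smooth $f$, and likewise for $\mathcal A^\lambda$.

**Proposition 1 (Asymptotic properties).** *Fix $\lambda$ and let $\gamma=1/2$.*

*(a) Under Assumption 1, let $m_T$ be the empirical measure of $\xi_0,\dots,\xi_{T-1}$. It lies in any given weak neighborhood of the set of invariant measures of $\mathcal L^\lambda$, with probability tending to one.*

*(b) Under Assumption 2, the same holds for the strategy of subset $\alpha$ and $\mathcal A^\lambda$, with*
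$$b_i=\frac{\rho}{\sigma_i^2},\qquad c_i=\frac{\rho_1}{\sigma_i}\sqrt{\frac{2}{\pi\bar\epsilon}}.\tag{5}$$

*Proof.* (a) The complement of an open neighborhood of the invariant set is compact. It is thus covered by finitely many sets $\{\mu:|\mu(\mathcal L^\lambda f)|>\delta_f\}$ with $\delta_f>0$. It suffices to show that $m_T(\mathcal L^\lambda f)\to0$ in probability for each smooth $f$.

*Tails.* Let $\mathfrak F_k$ be generated by the entire sequence $(\mathbf u,\mathbf d,y^0)$, the noise up to sample $kN$, and the supervisor's random numbers before interval $k$. Then $\xi_k$ and the sets $J_{p\alpha,k}$ are $\mathfrak F_k$-measurable.

The event $r_{p\alpha,k}(i)>x$ forces $|\tilde y_j(i)|<\sqrt{N/x}$ at every $j\in J_{p\alpha,k}$. Given also the noise up to sample $j$, the error $\tilde y_j(i)$ has a translate of $\varphi$ as its density. Such a constraint at two different samples therefore has conditional probability $O(1/x)$. For a single sample we use that $\varphi$ is Lipschitz. For all $x>0$ and $\alpha\ne\alpha'$, this gives
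$$\mathbb P[r_{p\alpha,k}(i)>x\mid\mathfrak F_k]=c_{p\alpha i,k}\,x^{-1/2}+O\big(\min(x^{-1/2},x^{-1})\big),\tag{6}$$
$$\mathbb P[r_{p\alpha,k}(i)>x,\ r_{p\alpha',k}(i')>x\mid\mathfrak F_k]=O(1/x),\tag{7}$$
with deterministic error bounds, where
$$c_{p\alpha i,k}\doteq2\sum_j\mathbb I_{J_{p\alpha,k}=\{j\}}\,\mathbb E\big[\varphi(\hat y_{j+1}(i)-y^0_{j+1})\mid\mathfrak F_k\big].$$
These coefficients are bounded and vanish on subsets that are not grazed. An ergodic sequence and an independent i.i.d. sequence are jointly ergodic. Hence the coefficients differ by $o(1)$ in $L^1$ from a stationary ergodic sequence with mean $c_{p\alpha i}$.

*One step.* Given $\xi_k$ and the selection, we have $f(\xi_{k+1})-f(\xi_k)=F\big((\epsilon r_\alpha)_\alpha\big)$. Here $F(0)=0$, and $F$ is bounded and Lipschitz, uniformly in the state. Comparing $s$ with the vector that keeps only its largest coordinate gives
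$$\Big|F(s)-\sum_\alpha F(s_\alpha\mathbf e_\alpha)\Big|\le C\sum_{\alpha\ne\alpha'}\min(s_\alpha,s_{\alpha'},1).$$
By (7), the right side has conditional mean $O(\epsilon\log(1/\epsilon))$.

The function $F_\alpha(s)\doteq F(s\mathbf e_\alpha)$ satisfies $|F_\alpha'|\le Cg'$, and $g'$ is bounded and integrable. By (6), the conditional mean of $F_\alpha(\epsilon r_\alpha)$ is therefore
$$\sqrt\epsilon\,c_{p\alpha S_\alpha,k}\int_0^\infty F_\alpha'(s)s^{-1/2}ds+O(\epsilon\log(1/\epsilon)),$$
and the integral equals $\int F_\alpha\,d\nu$. Let $\mathcal L_k^\lambda$ be the operator with coefficients $c_{p\alpha i,k}$. Averaging over the selection, we obtain
$$\mathbb E[f(\xi_{k+1})-f(\xi_k)\mid\mathfrak F_k]=\sqrt\epsilon\,\mathcal L_k^\lambda f(\xi_k)+O(\epsilon\log(1/\epsilon)).\tag{8}$$
Also, (6) gives $\mathbb E\|\xi_{k+1}-\xi_k\|=O(\sqrt\epsilon)$.

*Averaging.* Sum (8) over $k<T$ and divide by $T\sqrt\epsilon$. The telescoping term tends to zero, and the martingale term has variance $O(1/(T\sqrt\epsilon))$. Thus $T^{-1}\sum_k\mathcal L^\lambda_kf(\xi_k)\to0$ in probability.

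The difference $\mathcal L_k^\lambda f-\mathcal L^\lambda f$ is a finite sum of terms $(c_{p\alpha i,k}-c_{p\alpha i})\Phi$ with $\Phi$ continuous. Divide time into windows of $\ell$ intervals. For fixed $\ell$, freezing $\Phi(\xi_k)$ on each window changes the time average by $o(1)$ in $L^1$. By the mean ergodic theorem, the limit superior of the $L^1$ norm of the frozen average tends to zero as $\ell\to\infty$. This proves (a).

(b) Put $F(s)=f(v+g(s)(\mathbf e_i-v))-f(v)$. Uniformly in $v$, we have $|F(s)|\le C\min(s,1)$, and $F(s)/s\to F'(0)=(\mathbf e_i-v)\cdot\nabla f$ as $s\to0$. Given $\eta=n\ge1$, the reward is distributed as $n/(\sigma_i^2\chi^2_n)$. The contributions to $\mathbb EF(\epsilon r)$ are as follows.

- For $n=1$, the calculation in (a) gives $\epsilon c_i\int F\,d\nu+o(\epsilon)$.
- For $n=2$, the tail is $O(1/x)$, which gives $O(N^{-1}\epsilon\log(1/\epsilon))=o(\epsilon)$.
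- For $n\ge3$, the variables $n/\chi_n^2$ are bounded in $L^{5/4}$ and have mean $n/(n-2)$. Assumption 2 gives $\sum_{n\ge3}\mathbb P[\eta=n]\,n/(n-2)\to\rho$. By uniform integrability, the contribution is $\epsilon b_iF'(0)+o(\epsilon)$.

The mean increment of $f$ is thus $\epsilon\mathcal A^\lambda f+o(\epsilon)$, uniformly in $v$, and its second moment is $O(\epsilon)$. Summing and dividing by $T\epsilon$ concludes as in (a). ∎

### 5.2 Two properties of the limit

The first property bounds the generator applied to a high power of one coordinate. Put $D_n\doteq\int[1-(1-g)^n]\,d\nu$.

**Proposition 2 (Power inequality).** *Let $b,b'\ge0$ and $c,c'>0$ satisfy $b+Bc>b'$. There are an integer $n\ge2$ and constants $\kappa,C>0$ such that, for all $x,a,\lambda\in[0,1]$ and $X=(1-\lambda)x+\lambda a$,*
$$X\Big\{bnx^{n-1}(1-x)+c\int\big[(x+g\,(1-x))^n-x^n\big]d\nu\Big\}-(1-X)x^n(b'n+c'D_n)\ \ge\ \kappa X(1-x)-C\lambda x.$$

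*Proof.* The integrand is at least $nx^{n-1}g\,(1-x)+g^n(1-x)^n$. Since $1-X\le(1-\lambda)(1-x)+\lambda$, we also have
$$(1-X)x^n\le Xx^{n-1}(1-x)+\lambda x.$$
The left side is therefore at least
$$X(1-x)\Big\{\big[n(b+Bc-b')-c'D_n\big]x^{n-1}+c(1-x)^{n-1}\!\int g^nd\nu\Big\}-(b'n+c'D_n)\lambda x.$$
By dominated convergence, $D_n/n\le\int\min(g,1/n)\,d\nu\to0$. For large $n$, the expression in braces is thus positive on all of $[0,1]$. ∎

The second property makes the normalized update exactly solvable.

**Proposition 3 (Harmonic coordinates).** *Let $g$ be given by (2), and let all $b_i=0$. Put $a_i\doteq c_i^{1/(1-\gamma)}$ and $h_i(v)\doteq a_iv_i/(a\cdot v)$. Then $\mathcal A^0h_i=0$ for every $i$.*

*Proof.* A jump toward $\mathbf e_j$ sends $v$ to $(v+s\mathbf e_j)/(1+s)$. It changes the vector $h$ by $g\big(sa_j/(a\cdot v)\big)(\mathbf e_j-h)$. By scaling,
$$\int g(xs)\,\nu(ds)=Bx^\gamma\qquad(x>0).\tag{9}$$
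Since $c_ja_j^\gamma=a_j$, we get $\mathcal A^0h=B(a\cdot v)^{-\gamma}\sum_ja_jv_j(\mathbf e_j-h)=0$. ∎

For a process with generator $\mathcal A^0$, the vector $h(v(t))$ is thus a bounded martingale. Since $h$ is a homeomorphism of the simplex, $v(t)$ converges. Proposition 2 gives $\mathbb E\int_0^\infty v_i(1-v_i)\,dt<\infty$, so the limit is a vertex. Hence *the fixation probability of type $i$ is $h_i(v(0))$*. In the Gaussian case (3), it is proportional to $v_i(0)/\sigma_i^2$.

### 5.3 Proof of Theorem 1

For each $\lambda$, let $\mu_\lambda$ be any invariant measure of $\mathcal L^\lambda$. We identify its limit as $\lambda\to0$.

(A) *Partitions without grazed subsets.* If $p\notin\mathcal P_+$, every move multiplies $w_p$ by $1-g(s)$. Thus $\mathcal L^\lambda w_p\le-\kappa\lambda w_p$, and $\mu_\lambda(w_p)=0$. From now on we work on the face where these coordinates vanish, which the moves preserve. All partitions below are in $\mathcal P_+$, and all subsets are grazed.

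(B) *One mixed strategy is rare.* The total rates $\sum_{\alpha,i}V_{p\alpha i}c_{p\alpha i}$ lie between two positive constants. Proposition 2, with $b=b'=0$, gives
$$\mathcal L^\lambda w_p^n\ge\kappa W_p(1-w_p)-C\lambda w_p.\tag{10}$$
Likewise, with a possibly different $n$,
$$\mathcal L^\lambda v_{p\alpha i}^n\ge W_p\big[\kappa V_{p\alpha i}(1-v_{p\alpha i})-C\lambda\big].$$
Define the impurity $I_{p\alpha}\doteq\sum_iv_{p\alpha i}(1-v_{p\alpha i})$. Integrating, and using $W_p\ge w_p/|\mathcal P|$ and $V_{p\alpha i}\ge v_{p\alpha i}/K$, we find
$$\mu_\lambda\big(w_p(1-w_p)\big)+\mu_\lambda(w_pI_{p\alpha})\le C\lambda.\tag{11}$$

(C) *Two mixed strategies are much rarer.* We claim that, for some $\vartheta\in(0,1)$,
$$\mu_\lambda\big(I_{p\alpha}W_p(1-w_p)\big)\le C\lambda^{1+\vartheta}.\tag{12}$$
Write $I=I_{p\alpha}$, $G=(I+\lambda)^\vartheta$ and $U=1-w_p^n$, with $n$ from (10). The move $(p,\alpha,i,s)$ changes $I$ by at most $4g(s)(1-v_{p\alpha i})$. By concavity, $\Delta G\le\vartheta G\,\Delta I/(I+\lambda)$. Since $\sum_iV_{p\alpha i}(1-v_{p\alpha i})\le I+\lambda$, it follows that
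$$\sum_iV_{p\alpha i}c_{p\alpha i}\int(\Delta G)_+\,d\nu\le C\vartheta G,$$
with $C$ independent of $\vartheta$.

A move that changes $G$ cannot increase $U$. Hence every move satisfies $\Delta(UG)\le G\Delta U+U(\Delta G)_+$. Using (10) and $U\le n(1-w_p)$,
$$\mathcal L^\lambda(UG)\le G\big[-(\kappa-Cn\vartheta)W_p(1-w_p)+C\lambda w_p\big].$$
Choose $\vartheta$ with $Cn\vartheta\le\kappa/2$. Invariance, Jensen's inequality and (11) give
$$\mu_\lambda\big(GW_p(1-w_p)\big)\le C\lambda\,\mu_\lambda(w_pG)\le C\lambda\big[\mu_\lambda\big(w_p(I+\lambda)\big)\big]^\vartheta\le C\lambda^{1+\vartheta}.$$
Since $I\le G$, this proves (12).

As $W_p\ge\lambda/|\mathcal P|$, (12) implies $\mu_\lambda(I(1-w_p))\le C\lambda^\vartheta$. Together with (11), this shows that every limit point $\mu_0$ is supported on the *pure states*. These are the states $(p,S)$, with $S=(S_q)_{q\in\mathcal P_+}$, in which $w=\mathbf e_p$ and every $v_{q\alpha}=\mathbf e_{S_{q\alpha}}$.

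(D) *An almost harmonic extension.* Let $h^{q\alpha}$ be the coordinates of Proposition 3 for the rates $(c_{q\alpha i})_i$, and let $h^S$ be those for the rates $(\Gamma_q(S_q))_q$. Extend an arbitrary function $\psi$ on the pure states by
$$f\doteq\sum_SH_S\Phi_S,\qquad H_S\doteq\prod_{q,\alpha}h^{q\alpha}_{S_{q\alpha}}(v_{q\alpha}),\qquad\Phi_S\doteq\sum_q\psi(q,S)\,h^S_q(w).$$
We claim that
$$|\mathcal L^0f|\le C\sum_{p,\alpha}I_{p\alpha}w_p(1-w_p).\tag{13}$$
Under the move $(p,\alpha,i,s)$ we have $|\Delta H_S|\le Cg(s)(1-v_{p\alpha i})$ and $|\Delta\Phi_S|\le Cg(s)(1-w_p)$. Expand
$$\Delta(H_S\Phi_S)=\Phi_S\Delta H_S+\Delta H_S\Delta\Phi_S+H_S\Delta\Phi_S.$$
The first term contributes zero to $\mathcal L^0f$, by Proposition 3 in each subset. The second contributes at most the right side of (13), by the two bounds just given.

In the third term, $\Delta\Phi_S=\Delta_p\Phi_S$ depends on the move only through $p$ and $s$. Proposition 3 gives $\sum_pw_p\Gamma_p(S_p)\int\Delta_p\Phi_S\,d\nu=0$. The third term therefore contributes
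$$H_S\sum_pw_p\sum_\alpha\Big(\sum_iv_{p\alpha i}c_{p\alpha i}-c_{p\alpha S_{p\alpha}}\Big)\int\Delta_p\Phi_S\,d\nu.$$
With $x=v_{p\alpha S_{p\alpha}}$, the parenthesis is $O(1-x)$, while $H_S\le Cx$ and $x(1-x)\le I_{p\alpha}$. This proves (13).

(E) *The chain on pure states.* Write $\mathcal L^\lambda=\mathcal L^0+\lambda\mathcal L'+\lambda^2\mathcal L''$. By (12) and (13), $\mu_\lambda(\mathcal L^0f)=o(\lambda)$. Dividing $\mu_\lambda(\mathcal L^\lambda f)=0$ by $\lambda$ yields $\mu_0(\mathcal L'f)=0$.

In $\mathcal L'$, the factor $W_qV_{q\alpha i}$ is replaced by $v_{q\alpha i}/|\mathcal P|+w_q/K-2w_qv_{q\alpha i}$. Put
$$A_q=\Gamma_q(S_q)^{1/(1-\gamma)},\qquad a_i=c_{p\alpha i}^{1/(1-\gamma)}.$$
By (9), at a pure state $(p,S)$ the value $\mathcal L'f$ is the generator of the following finite chain, applied to $\psi$.

- The partition changes from $p$ to $q$, with $S$ unchanged, at rate
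$$\frac B{|\mathcal P|}\Gamma_q(S_q)(A_q/A_p)^\gamma=\frac B{|\mathcal P|}A_qA_p^{-\gamma}.$$
- The model in a subset $\alpha$ of $p$ changes from $j$ to $i$ at rate
$$\frac BKc_{p\alpha i}(a_i/a_j)^\gamma=\frac BKa_ia_j^{-\gamma}.$$

This chain is irreducible. Since $\psi$ was arbitrary, $\mu_0$ is its unique stationary law. With $\beta\doteq(1+\gamma)/(1-\gamma)$, we claim that
$$\mu_0(p,S)\ \propto\ \Gamma_p(S_p)^\beta\prod_q\Big(\Gamma_q(S_q)^{-\beta}\prod_\alpha c^\beta_{q\alpha S_{q\alpha}}\Big).\tag{14}$$
For fixed $S$, this weight is proportional to $A_p^{1+\gamma}$, so the flow from $p$ to $q$ is proportional to $A_pA_q$. As a function of one model $j$ of the selected partition, the two powers of $\Gamma_p$ cancel and the weight is proportional to $a_j^{1+\gamma}$. The flow from $j$ to $i$ is then proportional to $a_ia_j$. Detailed balance holds, which proves (14).

For $\gamma=1/2$ we have $\beta=3$. Summing (14) over all $S_q$ with $q\neq p$ gives a weight proportional to $\pi_p(S_p)\prod_{q\ne p}Z_q^{-1}$, and hence to $Z_p\pi_p(S_p)$.

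Finally, $F_T(p,S_p)-m_T\big(W_p\prod_\alpha V_{p\alpha S_{p\alpha}}\big)$ is an average of bounded martingale differences, so it tends to zero in probability. The convergence $\mu_\lambda\to\mu_0$ holds for every choice of invariant measures, hence uniformly over them. Proposition 1(a) completes the proof. ∎

### 5.4 Proof of Theorem 2

For general $\gamma$, system (4) reads $\dot\theta=\Theta(\theta)$, where
$$\Theta_j(\theta)\doteq\sum_iM_{ji}\theta_i^\gamma,\qquad M_{ji}\doteq c_i\big[(1-\lambda)\mathbb I_{i=j}+\lambda/K\big]>0.$$
Its solutions increase and, by sublinear growth, exist for all $t\ge0$.

(A) *The limit $\zeta$.* The map $(1-\gamma)\Theta$ is monotone and homogeneous of degree $\gamma<1$. It therefore maps $[\delta,1/\delta]^K$ into itself for small $\delta$, and Brouwer's theorem gives a fixed point $\theta^*$.

Put $z_j=(\theta_j/\theta_j^*)^{1-\gamma}$. Then
$$\dot z_j=\sum_iP_{ji}(z_i/z_j)^{\gamma/(1-\gamma)},\qquad P_{ji}\doteq(1-\gamma)M_{ji}(\theta^*_i)^\gamma/\theta^*_j,$$
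and $P$ is a stochastic matrix with positive entries. Let $z_+$ and $z_-$ be the largest and smallest coordinates. For almost every $t$,
$$\dot z_+\le1,\qquad\dot z_-\ge1+\kappa_\lambda\log(z_+/z_-)\ge1+\kappa_\lambda\frac{z_+-z_-}{z_+(0)+t},$$
where $\kappa_\lambda=\frac{\gamma}{1-\gamma}\min_{i,j}P_{ji}$. Thus $z_+-t$ is nonincreasing, $z_--t$ is nondecreasing, and both converge. If their limits differed, the last inequality would force $z_--t\to\infty$. Their common limit is $\zeta(\theta)\ge z_-(0)>0$.

(B) *The transform.* Let $\mu$ be invariant for $\mathcal A^\lambda$, with all $b_i=0$. A jump toward $\mathbf e_i$ changes $\log(\theta\cdot v)$ by
$$\log\big(1+s\theta_i/(\theta\cdot v)\big)-\log(1+s).$$
By scaling, $\int\log(1+xs)\,\nu(ds)$ is a positive constant times $x^\gamma$. Invariance therefore gives
$$\mu\Big((\theta\cdot v)^{-\gamma}\sum_iV_ic_i\theta_i^\gamma\Big)=\mu\Big(\sum_iV_ic_i\Big).\tag{15}$$
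The sum on the left equals $\Theta(\theta)\cdot v$. Hence (15) says that $G(\theta)\doteq\mu\big((\theta\cdot v)^{1-\gamma}\big)$ has a constant derivative along $\dot\theta=\Theta(\theta)$.

By monotonicity and homogeneity, $G(\theta(t))$ lies between $z_-G(\theta^*)$ and $z_+G(\theta^*)$. Thus
$$G(\theta(t))=G(\theta^*)\big(t+\zeta(\theta)+o(1)\big).$$
The left side is affine in $t$, so $G(\theta)=G(\theta^*)\zeta(\theta)$. Since $G(\mathbf 1)=1$, we get $G(\theta)=\zeta(\theta)/\zeta(\mathbf 1)$. The derivatives of $G$ at $\mathbf 1$ are nonzero multiples of the moments of $\mu$, so they determine $\mu$.

(C) *Conclusion.* If $f$ depends only on $v_{p\alpha}$, then $\mathcal L^\lambda f=W_p\mathcal A^\lambda f$. Weighting any invariant measure of $\mathcal L^\lambda$ by $W_p$ and normalizing therefore gives $v_{p\alpha}$ the law $\mu$. The time average of $f(v_{p\alpha})\mathbb I_{p\text{ selected}}$ differs from $m_T(W_pf)$ by an average of bounded martingale differences. Since $m_T(W_p)\ge\lambda/|\mathcal P|$, Proposition 1(a) gives the theorem. ∎

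### 5.5 Proof of Theorem 3

**Proposition 4 (Survival criterion).** *Let $b_1\ge\dots\ge b_K\ge0$ and $c_i>0$, and let $\mu_\lambda$ be invariant for $\mathcal A^\lambda$, with $\lambda>0$. If $b_j+Bc_j>b_1$, then $\mu_\lambda(v_j)\ge\kappa$. Otherwise $\mu_\lambda(v_j)\to0$ as $\lambda\to0$.*

*Proof.* (A) *Survival.* Apply Proposition 2 with $(b,c,b',c')=(b_j,c_j,b_1,\max_ic_i)$. Its left side is a lower bound for $\mathcal A^\lambda v_j^n$, so
$$\mu_\lambda\big(V_j(1-v_j)\big)\le C\lambda\,\mu_\lambda(v_j).$$
Since $V_j\ge\lambda/K$, this gives $1-\mu_\lambda(v_j)\le C\mu_\lambda(v_j)$, which is the first claim. Model 1 always meets the condition, and $V_1\ge v_1/K$, so also
$$\mu_\lambda\big(v_1(1-v_1)\big)\le C\lambda.\tag{16}$$

(B) *Limit points are supported on vertices.* Any limit point $\mu_0$ is invariant for $\mathcal A^0$. By (16), it is supported on $\{\mathbf e_1\}\cup\{v_1=0\}$. Since $\mathcal A^0f(\mathbf e_1)=0$, its restriction to $\{v_1=0\}$ also integrates every $\mathcal A^0f$ to zero. On that face, Proposition 2 applies to $v_2$ with $\lambda=0$ and $b=b'=b_2$. It gives $v_2\in\{0,1\}$ almost everywhere. Induction proves the claim.

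(C) *Elimination.* Suppose that $m\doteq b_j+Bc_j\le b_1$, so that $j\ne1$ and $b_1>0$. For $M>0$, put
$$Y\doteq v_1/\lambda,\qquad\psi(y)\doteq\frac{My}{M+y},\qquad f\doteq v_j\,\psi(Y).$$
The function $\psi$ is increasing, and $\psi((1-z)y)\ge(1-z)\psi(y)$ for $z\in[0,1]$. Moving $v$ a fraction $z$ toward $\mathbf e_j$ therefore changes $f$ by at least $-zf$. Moving it toward any other vertex changes $f$ by at least $-2zf$.

It follows that the terms of $\mathcal A^\lambda f$ with $i=j$ total at least $-mf$. Each term with $i\neq j$ is at least $-CMV_iv_j$, and $V_iv_j\le v_j(1-v_j)+\lambda$. We compute the drift term with $i=1$ exactly. It equals
$$b_1v_j(1-v_1)\big((1-\lambda)Y+1/K\big)\psi'(Y)-b_1V_1f.$$
Since $(y+1/K)\psi'(y)\le M+1$, these bounds give
$$\mathcal A^\lambda f\ge v_j\big[b_1(Y+1/K)\psi'(Y)-m\psi(Y)\big]-C(M+1)\big[v_j(1-v_j)+\lambda\big].\tag{17}$$

Let $Q_\lambda$ be the image of the measure $v_j\,\mu_\lambda(dv)$ under $Y$. By (16), its first moment is bounded. Take any sequence $\lambda\to0$ along which $\mu_\lambda\to\mu_0$. Along a subsequence, $Q_\lambda$ converges weakly to a measure $Q$ with finite first moment and total mass $\mu_0(v_j)$.

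Integrate (17) and pass to the limit. The last term vanishes by (B), so
$$\int\big[b_1(y+1/K)\psi'(y)-m\psi(y)\big]Q(dy)\le0.$$
As $M\to\infty$, dominated convergence gives
$$\int\big[(b_1-m)y+b_1/K\big]Q(dy)\le0.$$
The integrand is positive, so $Q=0$ and $\mu_0(v_j)=0$. ∎

The frequency of model $j$ differs from $m_T(V_j)$ by an average of bounded martingale differences, and $v_j/K\le V_j\le v_j+\lambda$. Propositions 1 and 4 therefore decide survival. In part (a) all $b_i$ vanish, so every model meets the criterion. In part (b), substituting (5) turns $b_j+Bc_j>b_1$ into $\bar\epsilon<\bar\epsilon_j$. This proves Theorem 3. ∎

## 6 Conclusions and Future Work

Under measurement noise, the small-step behavior of the supervisor of [1] is governed by the subsets that are visited exactly once. For the normalized update we solved the resulting dynamics, and found that models with Gaussian errors are used in inverse proportion to the cube of their standard deviation. For every saturation rule, too small a step size prevents the elimination of inferior models, and the threshold is explicit for long intervals.

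The analysis covers a scalar output and inputs that do not react to the noise or to the selected model. Closed-loop operation remains open, as does a closed form for the frequencies under clipping.
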